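\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KG}{\mathrm{KG}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Knowledge Gradient Converges Only Logarithmically\\ in Noisy Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The knowledge gradient (KG) is the one-step Bayes-optimal policy for optimizing a black-box function under a Gaussian process prior. It is known to be consistent, but its convergence rate on a continuous domain has remained open. We show that with noisy observations this rate is logarithmic. Over all H\"older-continuous Gaussian priors on a cube, the worst-case Bayesian simple regret of KG after $n$ evaluations is $\Theta(\log\log n/\sqrt{\log n})$. Standard priors do not avoid the problem. For every fixed Mat\'ern prior with smoothness $\nu>2$, in every dimension and at every positive noise level, the regret lies between $(\log n)^{-1-o(1)}$ and $(\log n)^{-1+1/\nu+o(1)}$. KG therefore needs exponentially more evaluations than a uniform grid, even with a correct prior and exact maximization of the acquisition function. The reason is that KG turns into a local search. Refining the current maximizer has a polynomially small one-step value, whereas testing a competing peak has an exponentially small one.
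\end{abstract}

\section{Introduction}

Bayesian optimization places a Gaussian process prior on an expensive objective and selects each evaluation by maximizing an acquisition function \cite{frazier2018}. The knowledge gradient \cite{gupta1996,frazier2008,frazier2009,scott2011} is the acquisition function that decision theory suggests first. It chooses the evaluation that most increases the expected maximum of the posterior mean, so it is optimal when one evaluation remains. It is often recommended for noisy problems and is implemented in standard software \cite{balandat2020}.

The theory of KG is much less developed than that of its competitors. Polynomial rates are known for upper confidence bounds \cite{srinivas2010} and for expected improvement \cite{bull2011}. For KG on a continuous domain, the available guarantee is consistency with no rate \cite{bect2019}. Frazier \cite{frazier2018} lists finite-time bounds for the acquisition functions used in practice, and their distance from multi-step optimal policies, as open problems. We consider two questions.

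1) How fast does the simple regret of KG tend to zero?

2) When the objective is drawn from a standard prior that is known to the algorithm, does one-step optimality give a polynomial rate, as grid search does?

We determine the worst-case answer to the first question up to constants, and we answer the second in the negative. Our contributions are the following.
\begin{itemize}
\item We prove that the Bayesian simple regret of KG is $O(\log\log n/\sqrt{\log n})$ for every H\"older-continuous Gaussian prior, and that this is the exact worst-case order.
\item We prove that the regret is at least $(\log n)^{-1-o(1)}$ for every fixed Mat\'ern prior with $\nu>2$, including the common choice $\nu=5/2$. Reaching regret $\epsilon$ then takes at least $\exp(\epsilon^{-1+o(1)})$ evaluations.
\item We prove the upper bound $(\log n)^{-1+1/\nu+o(1)}$ for the same priors, so the exponent in the lower bound is correct to within $1/\nu$.
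\end{itemize}

\section{Literature Review}

KG was introduced for finitely many alternatives by Gupta and Miescke \cite{gupta1996} and Frazier et al.\ \cite{frazier2008,frazier2009}, and was extended to continuous domains by Scott et al.\ \cite{scott2011}. For finitely many independent alternatives, Ryzhov \cite{ryzhov2016} derived its asymptotic sampling ratios and Li and Gao \cite{li2022} gave finite-time bounds. Wang and Powell \cite{wang2018} obtained a finite-time guarantee under a submodularity assumption. The closest result to ours is due to Bect et al.\ \cite{bect2019}, who proved consistency for Gaussian processes with continuous paths. We use their observation that the posterior regret is a supermartingale. Takeno \cite{takeno2026} recently studied regret guarantees for one-step look-ahead methods. To our knowledge, no earlier work gives a rate for the unmodified KG policy on a continuous domain.

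It is classical that a small amount of information can have almost no value for a discrete decision \cite{radner1984}. Frazier and Powell \cite{frazier2010} discussed how this can mislead KG. Our lower bound rests on the competition between such a discrete decision and a continuous one, namely the exact location of the current peak.

Local Bayesian optimization methods \cite{muller2021,wu2023,fan2024} refine the current point by design. Fan et al.\ \cite{fan2024} analyze one of them by comparing the optimum of a surrogate with a short gradient step, and Lemma \ref{lem:trap} uses a comparison of this kind. We also need a screening estimate. Screening in kriging has been studied asymptotically \cite{stein2002}. Our version holds for all designs, and its proof follows the Caccioppoli argument of elliptic regularity theory \cite{giaquinta1983}. Lemma \ref{lem:count} uses the determinant argument from linear bandits \cite{abbasi2011}.

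\section{Preliminaries}

\subsection{Bayesian optimization and the knowledge gradient}

We maximize $f\sim GP(\mu_0,k)$ over $\X=[0,1]^d$, where $k(x,x)\le1$. Evaluation $t$ is made at $z_t\in\X$ and returns $y_t=f(z_t)+\varepsilon_t$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. A subscript $t$ on $\E$, $\Prob$ or $\Var$ denotes conditioning on the first $t$ evaluations. The posterior mean and covariance are $\mu_t$ and $k_t$, and $\sigma_t^2(z)=k_t(z,z)$. The \emph{incumbent} $x_t$ is a maximizer of $\mu_t$.

An evaluation at $z$ changes the mean to $\mu_t+Zh_{t,z}$, where $Z\sim\mathcal N(0,1)$ and
\[
h_{t,z}=k_t(\cdot,z)/\varsigma_t(z),\qquad
\varsigma_t(z)=\sqrt{\sigma^2+\sigma_t^2(z)}\in[\sigma,\bar\sigma],\qquad
\bar\sigma=\sqrt{1+\sigma^2}.
\]
The KG policy takes $z_{t+1}$ to be a maximizer of
\[
\KG_t(z)=\E_Z\max_{\X}(\mu_t+Zh_{t,z})-\max_{\X}\mu_t .
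\]
Ties are broken by any measurable rule. We write $\kappa_t=\max_z\KG_t(z)$. The posterior regret and the Bayesian simple regret are
\[
R_t=\E_t\max f-\max\mu_t,\qquad r_n=\E R_n=\E[\max f-f(x_n)].
\]
Since $\E_tR_{t+1}=R_t-\kappa_t$, the process $R_t$ is a nonnegative supermartingale and $\E\sum_t\kappa_t\le R_0$. Hence, for $0<\tau\le1$, the stopping time
\[
S(\tau)=\min\{t:\kappa_t\le e^{-1/\tau^2}\}
\]
is almost surely finite.

The constants $c,C>0$ may change from line to line. They depend only on $d$, $\sigma$ and the parameters in the assumption being used. ``Small $\tau$'' means below a threshold with the same dependence. The norm $\|\cdot\|_\infty$ is always taken over $\X$. We use Dudley's entropy bound and Gaussian concentration in their standard forms \cite{adler2007}.

\subsection{The Mat\'ern process and its posterior norm}\label{sec:matern}

Let $k$ be a Mat\'ern kernel on $\mathbb R^d$ with smoothness $\nu>2$, and put $s=\nu+d/2$. The sample paths are $C^2$. The reproducing kernel Hilbert space is the Sobolev space $H^s(\mathbb R^d)$ with inner product $\langle g,g'\rangle_k=\langle\mathcal Lg,g'\rangle$. Here $\mathcal L$ is the Fourier multiplier with symbol $L(\xi)\propto(\ell^{-2}+|\xi|^2)^s$ for some $\ell>0$ \cite{kanagawa2018}. The posterior covariance $k_t$ is the reproducing kernel for the norm
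\[
\|g\|_t^2=\|g\|_k^2+\sigma^{-2}\sum_{i\le t}g(z_i)^2 .
\]
In particular, if $\Gamma$ is a linear combination of values and derivatives of order at most two, then
\begin{equation}\label{eq:dual}
\sqrt{\Var_t(\Gamma f)}=\sup\{\Gamma g:\|g\|_t\le1\}.
\end{equation}

Define the seminorm $[g]=\max_{\X}(|\nabla g|+\|\nabla^2g\|_{\rm op})$. For non-integer $\nu'\in(2,\nu)$, the Sobolev embedding $H^s\subset C^{\nu'}$ and the interpolation inequalities for H\"older norms on the cube give
\begin{equation}\label{eq:interp}
\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/\nu'}\|g\|_k^{1/\nu'},\qquad
[g]\le C(\operatorname{osc}g)^{4\gamma}\|g\|_k^{1-4\gamma}.
\end{equation}
Here $4\gamma=1-2/\nu'$ and $\operatorname{osc}g=\max_\X g-\min_\X g$. We fix such a $\nu'$ and let constants depend on it.

\section{The relationship between the knowledge gradient and local search}\label{sec:relation}

At time $t$, we compare a point $x$ with the incumbent through
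\[
\Delta_t(x)=\mu_t(x_t)-\mu_t(x),\qquad
v_t(x)=\Var_t(f(x)-f(x_t)),\qquad
q_x=k_t(x,\cdot)-k_t(x_t,\cdot).
\]
These quantities satisfy
\begin{equation}\label{eq:basic}
v_t(x)=q_x(x)-q_x(x_t)\le2\|q_x\|_\infty,\qquad
|q_x(z)|\le\sigma_t(z)\sqrt{v_t(x)}\le2\sigma_t(z).
\end{equation}
Subtracting the mean-zero term $Zh_{t,z}(x_t)$ gives
\begin{equation}\label{eq:kg}
\KG_t(z)=\E_Z\max_x\big[Zq_x(z)/\varsigma_t(z)-\Delta_t(x)\big].
\end{equation}
The maximum is nonnegative, as the choice $x=x_t$ shows. Also $\kappa_t\le C\sigma_t(z_{t+1})$ by \eqref{eq:basic}.

Two facts about a single step drive the analysis. The first says what a small value of $\kappa_t$ certifies.

\begin{lemma}\label{lem:certify}
For all $x\in\X$ and $u>0$,
\begin{equation}\label{eq:cert1}
\|q_x\|_\infty\le\frac{\bar\sigma}{u}\big(\Delta_t(x)+Ce^{u^2}\kappa_t\big).
\end{equation}
Consequently there is $C_1\ge1$, depending only on $\sigma$, such that at time $t=S(\tau)$,
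\begin{equation}\label{eq:cert2}
v_t(x)\le2\|q_x\|_\infty\le C_1\tau\big(\Delta_t(x)+\tau^3\big)\quad\text{for all }x\in\X.
\end{equation}
\end{lemma}

The second says that each evaluation chosen by KG is nearly the most informative one for some particular comparison.

\begin{lemma}\label{lem:challenger}
Let $t<S(\tau)$ and $z=z_{t+1}$. There are a number $u$ with $|u|\le C/\tau$ and a maximizer $x$ of $\mu_t+uh_{t,z}$ such that
\[
0<\|q_x\|_\infty\le C|q_x(z)|,\qquad
v_t(x)+\tau\Delta_t(x)\le C|q_x(z)|,\qquad
|q_x(z)|\le C\sigma_t^2(z).
\]
\end{lemma}

We call this $x$ the \emph{challenger}. Both lemmas are proved in Appendix \ref{app:step}.

The following informal picture explains our results. If the incumbent is an interior maximum of a smooth posterior mean, then any new information about the gradient permits a small improvement. This keeps $\kappa_t$ above order $t^{-2}$. Now consider a second peak whose posterior gap and posterior standard deviation are both of order $\tau$. It is the better peak with constant probability. However, one evaluation there moves its mean by only about $\tau^2$, so the evaluation is worth about $e^{-c/\tau^2}$. KG therefore keeps refining the incumbent until $\log t$ is of order $\tau^{-2}$. The neglected peak costs $\tau\asymp(\log n)^{-1/2}$. Under a fixed smooth prior, such a near tie has probability about $\tau$, which suggests a regret of at least $1/\log n$.

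\section{Convergence Analysis of the Knowledge Gradient}

Our general result requires only H\"older continuity.

\begin{assumption}\label{as:holder}
For fixed $H>0$ and $\alpha\in(0,1]$, and for all $x,x'\in\X$, we have $k(x,x)\le1$,
\[
|\mu_0(x)-\mu_0(x')|\le H|x-x'|^\alpha,\qquad
\Var(f(x)-f(x'))\le H^2|x-x'|^{2\alpha}.
\]
\end{assumption}

\begin{theorem}\label{thm:general}
For all sufficiently large $n$, the regret of KG satisfies
\[
c\,\frac{\log\log n}{\sqrt{\log n}}\le\sup r_n\le C\,\frac{\log\log n}{\sqrt{\log n}},
\]
where the supremum is over all Gaussian priors that satisfy Assumption \ref{as:holder}.
\end{theorem}

The proof is in Appendix \ref{app:general}. For comparison, divide the budget equally among the $M$ points of a uniform grid and report the best empirical mean. Under Assumption \ref{as:holder}, the regret is at most $C(M^{-\alpha/d}+\sqrt{M/n})\sqrt{\log M}$. Taking $M\asymp n^{d/(2\alpha+d)}$ gives $O(n^{-\alpha/(2\alpha+d)}\sqrt{\log n})$. The multi-step optimal policy does at least as well.

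\section{The Knowledge Gradient under a Fixed Mat\'ern Prior}

The hard prior in Theorem \ref{thm:general} depends on $n$. We now turn to priors that are used in practice.

\begin{assumption}\label{as:matern}
The prior mean is zero, and $k$ is a Mat\'ern kernel with $k(x,x)=1$, any lengthscale, and smoothness $\nu>2$.
\end{assumption}

Other output scales reduce to this case by rescaling $\sigma$. Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most one.

\begin{theorem}\label{thm:matern}
Under Assumption \ref{as:matern}, for every $d\ge1$ and $\sigma>0$, there is $C>1$ such that for every $\epsilon>0$ and all sufficiently large $n$,
\[
\frac{C^{-\log^*n}}{\log n}\le r_n\le(\log n)^{-1+1/\nu+\epsilon}.
\]
\end{theorem}

Two difficulties separate the picture in Section \ref{sec:relation} from a proof. First, all locations are correlated, so KG might evaluate the second peak in order to learn the gradient at the first. A screening estimate excludes this (Appendix \ref{app:screen}). Second, a near tie is a rare event, and the shape of the posterior mean must be controlled on that event. We build the near tie through a rapidly decreasing sequence of scales, in which each scale supplies the control needed for the next (Appendix \ref{app:trap}). Appendix \ref{app:final} completes the proof.

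\section{Conclusion}

We determined the worst-case convergence rate of the knowledge gradient with noisy observations, and showed that the rate remains logarithmic under every Mat\'ern prior with $\nu>2$. Repeating the one-step optimal decision can thus be exponentially less efficient than a non-adaptive design.

Our results are asymptotic, and the constant in the Mat\'ern lower bound may be very small. They concern exact KG on a continuous domain, and the lower bounds do not apply to a fixed finite candidate set. For a fixed Mat\'ern prior we have only located the exponent of $1/\log n$ in $[1-1/\nu,1]$. Its exact value remains open, as do the exact rates for the squared exponential kernel and for noise-free observations.

\appendix
\section{Theoretical analysis of the knowledge gradient}

Appendices \ref{app:step} and \ref{app:general} concern general priors. Assumption \ref{as:matern} is in force from Appendix \ref{app:screen} onward.

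\subsection{Properties of a single step}\label{app:step}

\begin{proof}[Proof of Lemma \ref{lem:certify}]
For $u\ge0$ define
\[
G(u)=\max_x\big[u\|q_x\|_\infty/\bar\sigma-\Delta_t(x)\big].
\]
This function is convex and nonnegative, and $G(0)=0$. Let $x$ attain the maximum, and choose $z$ with $|q_x(z)|=\|q_x\|_\infty$. When $|Z|\ge u$ and $Z$ has the sign of $q_x(z)$, the integrand in \eqref{eq:kg} is at least $G(u)$. It is nonnegative otherwise. Since $\Prob(Z\ge u)\ge ce^{-u^2}$, we get
\begin{equation}\label{eq:G}
G(u)\le Ce^{u^2}\kappa_t ,
\end{equation}
which is \eqref{eq:cert1}. For \eqref{eq:cert2}, take $u=1/(2\tau)$ and use $e^{-3/(4\tau^2)}\le C\tau^3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:challenger}]
Let $J(u)=\max_x[uq_x(z)/\varsigma_t(z)-\Delta_t(x)]$. The maximizers here are those of $\mu_t+uh_{t,z}$. We have $\E J(Z)=\kappa_t>e^{-1/\tau^2}$ and $0\le J(u)\le2|u|/\sigma$. For a large constant $C'$, the range $|Z|>C'/\tau$ therefore contributes at most $\kappa_t/3$ to $\E J(Z)$.

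Let $0<\delta\le\sigma/(2\bar\sigma)$. Suppose that for every $|u|\le C'/\tau$, every maximizer $x$ satisfies $|q_x(z)|\le\delta\|q_x\|_\infty$. For these $u$, convexity and \eqref{eq:G} give
\[
J(u)\le G(\delta|u|\bar\sigma/\sigma)\le\frac{2\delta\bar\sigma}{\sigma}G(|u|/2)\le C\delta\kappa_te^{u^2/4}.
\]
As $\E e^{Z^2/4}=\sqrt2$, a small constant $\delta$ yields $\kappa_t\le2\kappa_t/3$, a contradiction. So for some such $u$, some maximizer has $|q_x(z)|>\delta\|q_x\|_\infty$. This is the first claim.

By \eqref{eq:basic}, $v_t(x)\le C|q_x(z)|$. Since $J(u)\ge0$, also $\Delta_t(x)\le|u||q_x(z)|/\sigma$. This gives the second claim. The third follows from $q_x(z)^2\le\sigma_t^2(z)v_t(x)\le C\sigma_t^2(z)|q_x(z)|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

\paragraph{Upper bound.}
Conditioning does not increase the variance of increments. Dudley's bound therefore gives $R_t\le\E_t\max(f-\mu_t)\le C$ for all $t$. Put $\tau=\sqrt{2/\log n}$ and $S=S(\tau)$. Each step before $S$ has $\kappa_t>n^{-1/2}$, so $\Prob(S>n)\le Cn^{-1/2}$. By optional stopping,
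\begin{equation}\label{eq:stop}
r_n\le\E R_{S\wedge n}\le\E R_S+Cn^{-1/2}.
\end{equation}

Condition on the data at time $S$, and let $W(x)=f(x)-f(x_S)+\Delta_S(x)$. This is a centered Gaussian process with variance $v_S$, and $R_S=\E_S\max(W-\Delta_S)$. By Dudley's bound, we can cover $\X$ with $N\le\tau^{-C}$ closed subcubes so that
\begin{equation}\label{eq:cells}
\E_S\big[\text{largest oscillation of $W$ within a subcube}\big]\le\tau^7 .
\end{equation}
Choose a minimizer of $\Delta_S$ in each subcube, and set $\lambda=2/(C_1\tau)$. By \eqref{eq:cert2}, each chosen point satisfies
\[
\E_Se^{\lambda(W(x)-\Delta_S(x))}=e^{\lambda^2v_S(x)/2-\lambda\Delta_S(x)}\le e^{\lambda\tau^3}.
\]
Summing over these points and applying Jensen's inequality gives
\[
R_S\le\tau^7+\tau^3+\lambda^{-1}\log N\le C\tau\log(1/\tau).
\]
Together with \eqref{eq:stop}, this proves the upper bound.

\paragraph{Lower bound.}
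The prior will depend only on the first coordinate, so we may take $d=1$. Choose $c_0>0$ such that the expected maximum of $N$ independent standard normals is at least $c_0\sqrt{\log N}$ for all $N$. Set
\[
N=\lceil(\log n)^{1/4}\rceil,\qquad
\beta=\frac{c_0\sigma\sqrt{\log N}}{10\sqrt{\log n}},\qquad
\delta=\frac{5\beta^2\sqrt{\log n}}{\sigma}=\frac{c_0\beta\sqrt{\log N}}2 .
\]
Let $\psi_0(x)=a\sin(4\pi x)$ on $[0,1/2]$, and let it vanish elsewhere. Let $\psi_1,\dots,\psi_N$ be tent functions of height one on the $N$ equal subintervals of $[1/2,1]$. With independent coefficients, define
\[
f=\theta_0\psi_0-\tfrac12\psi_0^2+\sum_{i=1}^N\theta_i\psi_i,\qquad
\theta_0\sim\mathcal N(0,1/n),\qquad \theta_i\sim\mathcal N(-\delta,\beta^2).
\]
Since $N(\beta+\delta)\to0$, Assumption \ref{as:holder} holds for a small constant $a>0$ and all large $n$.

Let $\hat\theta_t=\E_t\theta_0$. Suppose that no tent has been evaluated by time $t\le n$ and that $|\hat\theta_t|\le a/2$. Then $\max\mu_t=\Psi(\hat\theta_t)\ge0$, where $\Psi(\theta)=\max_{|w|\le a}(\theta w-w^2/2)$. The function $\Psi$ is convex and equals $\theta^2/2$ on $[-a,a]$.

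The posterior variance of $\theta_0$ lies in $[c/n,1/n]$. An evaluation where $\psi_0=a$ thus moves $\hat\theta_t$ by a centered normal variable with standard deviation of order $1/n$. Its KG value is at least $cn^{-2}$. An evaluation in a tent has value at most $\E(Z\beta^2/\sigma-\delta)_+\le n^{-12}$. So the next evaluation is not in a tent.

By Doob's inequality, $\max_{t\le n}|\hat\theta_t|\le a/2$ with probability at least $1-C/n$. On this event no tent is evaluated, and
\[
R_n\ge\E\max_{i\ge1}\theta_i-\hat\theta_n^2/2\ge\delta-\hat\theta_n^2/2 .
\]
Hence $r_n\ge\delta-C/n\ge c\log\log n/\sqrt{\log n}$. \qed

\subsection{Screening and counting for Mat\'ern kernels}\label{app:screen}

Let $p$ be the center of $\X$, and let $A$ be the closed ball of radius $1/8$ around $p$. The two lemmas in this subsection hold for every sequence of evaluation points.

\begin{lemma}[Screening]\label{lem:screen}
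Let $x,x'\in A$ and $q=k_t(x,\cdot)-k_t(x',\cdot)$. For every $z\in\X$ with $|z-p|\ge1/4$,
\[
|q(z)|\le C\sigma_t(z)\|q\|_\infty .
\]
\end{lemma}

\begin{proof}
The case $\|q\|_\infty=0$ is trivial, so rescale $q$ to have $\|q\|_\infty=1$. Put $\rho_j=(1+2^{-j})/8$. For $j\ge0$, choose smooth cutoffs with values in $[0,1]$, radial about $p$, as follows. The function $\chi_j$ vanishes at radii up to $\rho_{3j+2}$ and equals one at radii from $\rho_{3j+1}$ on. The function $\zeta_j$ is supported between radii $\rho_{3j+3}$ and $\rho_{3j}$, and equals one within distance $c8^{-j}$ of the shell between $\rho_{3j+2}$ and $\rho_{3j+1}$. Derivatives of any fixed order can be taken to be at most $C^{j+1}$. Note that $\chi_{j+1}=1$ on the support of $\zeta_j$.

Write $\chi=\chi_j$ and $\zeta=\zeta_j$. Since $\chi^2q$ vanishes at $x$ and $x'$, the reproducing property gives $\langle q,\chi^2q\rangle_t=0$. Subtracting this from $\|\chi q\|_t^2$ cancels all terms that involve the design:
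\begin{equation}\label{eq:comm}
\|\chi q\|_t^2=\langle(\mathcal L\chi-\chi\mathcal L)q,\chi q\rangle .
\end{equation}

We need two estimates for $\mathcal L$. First, with $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$,
\[
|L(\xi)-L(\xi')|\le C\langle\xi-\xi'\rangle^{s+1}\langle\xi\rangle^s\langle\xi'\rangle^{s-1}.
\]
As $1-\chi$ is smooth and compactly supported, Young's inequality in the Fourier domain yields
\begin{equation}\label{eq:comm1}
\|(\mathcal L\chi-\chi\mathcal L)g\|_{H^{-s}}\le C^{j+1}\|g\|_{H^{s-1}}.
\end{equation}
Second, for an integer $m>s+d/2$, the derivatives of $L$ of order $2m$ are integrable. Away from the origin, the convolution kernel of $\mathcal L$ is thus bounded by $C|\cdot|^{-2m}$. If $g,g'\in H^s$ have supports at distance at least $c8^{-j}$, it follows that
\begin{equation}\label{eq:comm2}
|\langle\mathcal Lg,g'\rangle|\le C^{j+1}\|g\|_{L^2}\|g'\|_{L^2}.
\end{equation}

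Split $q=\zeta q+q_{\rm in}+q_{\rm out}$, where the last two terms are the parts of $(1-\zeta)q$ inside and outside the shell. Insert this in the first argument on the right of \eqref{eq:comm}.
\begin{itemize}
\item By \eqref{eq:comm1}, $\zeta q$ contributes at most $C^{j+1}\|\zeta q\|_{H^{s-1}}\|\chi q\|_t$.
\item The term $q_{\rm in}$ contributes $-\langle\mathcal Lq_{\rm in},\chi^2q\rangle$.
\item The term $q_{\rm out}$ contributes $\langle\mathcal Lq_{\rm out},(1-\chi)\chi q\rangle$.
\end{itemize}
The functions $q_{\rm in}$, $(1-\chi)\chi q$ and $\zeta q$ are supported in $\X$ and bounded by one. Also $|q_{\rm out}|\le|\chi q|$. By \eqref{eq:comm2}, the last two contributions are at most $C^{j+1}\|\chi q\|_t$. Therefore
\[
\|\chi_jq\|_t\le C^{j+1}\big(1+\|\zeta_jq\|_{H^{s-1}}\big).
\]
Interpolation gives
\[
\|\zeta_jq\|_{H^{s-1}}\le\|\zeta_jq\|_{L^2}^{1/s}\|\zeta_j\chi_{j+1}q\|_{H^s}^{1-1/s}\le C^{j+1}\|\chi_{j+1}q\|_t^{1-1/s}.
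\]
So $e_j=\log\max(1,\|\chi_jq\|_t)$ satisfies $e_j\le C(j+1)+(1-1/s)e_{j+1}$. Moreover $e_j$ grows at most linearly, because $\|\chi_jq\|_t\le C^{j+1}\|q\|_t$. Iterating gives $e_0\le C\sum_j(j+1)(1-1/s)^j\le C$. Finally, \eqref{eq:dual} gives $|q(z)|=|(\chi_0q)(z)|\le\sigma_t(z)\|\chi_0q\|_t\le C\sigma_t(z)$.
\end{proof}

Combining Lemmas \ref{lem:challenger} and \ref{lem:screen}, we obtain a constant $c_1>0$ with the following property.
\begin{quote}
$(\star)$ If $|z_{t+1}-p|\ge1/4$ and $\sigma_t(z_{t+1})\le c_1$, then the incumbent and the challenger are not both in $A$.
\end{quote}

\begin{lemma}[Counting]\label{lem:count}
For small $\tau$, a cube $Q$ of side $h=\tau^{1/\nu}$ contains at most $\tau^{-2}$ evaluations $z_{t+1}$ with $\sigma_t(z_{t+1})>\tau\log(1/\tau)$.
\end{lemma}

\begin{proof}
Put $m=\lfloor\nu\rfloor+1$. On $Q$, every $g$ with $\|g\|_k\le1$ is within $C\tau$ of a polynomial of degree less than $m$. To see this, split $g$ at frequency $1/h$. By Cauchy--Schwarz, the high-frequency part is bounded by $Ch^\nu$, and the $m$-th derivatives of the low-frequency part are bounded by $Ch^{\nu-m}$. Taylor's theorem gives the claim.

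Suppose there are $N=\lceil\tau^{-2}\rceil$ such evaluations $w_1,\dots,w_N$, listed in order of time. By \eqref{eq:dual}, there are functions $g_i$ with
\[
\|g_i\|_k\le1,\qquad \sum_{j<i}g_i(w_j)^2\le\sigma^2,\qquad g_i(w_i)>\tau\log(1/\tau).
\]
Let $\varphi$ be the vector of monomials of degree less than $m$, in coordinates that rescale $Q$ to the unit cube. Write the polynomial approximating $g_i$ as $\beta_i^\top\varphi$. Since $|g_i|\le1$, we have $|\beta_i|\le C$.

Let $M_i=I+\sum_{j<i}\varphi(w_j)\varphi(w_j)^\top$. Then $\beta_i^\top M_i\beta_i\le C+2\sigma^2+CN\tau^2\le C$, while $\beta_i^\top\varphi(w_i)\ge\frac12\tau\log(1/\tau)$. Cauchy--Schwarz gives
\[
\frac{\det M_{i+1}}{\det M_i}=1+\varphi(w_i)^\top M_i^{-1}\varphi(w_i)\ge1+c\tau^2\log^2(1/\tau).
\]
Thus $\log\det M_{N+1}\ge c\log^2(1/\tau)$. But $\log\det M_{N+1}\le C\log N$, which is a contradiction for small $\tau$.
\end{proof}

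\subsection{Unresolved near ties}\label{app:trap}

Let $b=0$ be a corner of $\X$. Fix a smooth function $F$ that equals $-|x-p|^2$ near $A$, equals minus the sum of the coordinates near $b$, and is negative on $\X\setminus\{p,b\}$. There is $\eta>0$ such that every $g$ with $[g-F]\le3\eta$ is \emph{two-peaked}, by which we mean the following:
\begin{itemize}\item $\nabla^2g\preceq-I$ on $A$, and the maximizer of $g$ on $A$ is within $1/16$ of $p$;
\item $g(x)<g(b)$ for all $x\in\X\setminus(A\cup\{b\})$.
\end{itemize}
For any $a\in A$, a global maximizer of a two-peaked $g$ is either $b$ or a point of $A$ within distance $|\nabla g(a)|$ of $a$.

Put $K=1+24C_1$ and $Q_\tau=[0,\tau^{1/\nu}]^d$. For small $\tau$, all points of $Q_\tau$ are at distance at least $1/4$ from $p$.

\begin{definition}
For $D\ge1$, the \emph{trap event} $\mathcal T(\tau,D)$ is the event that, at time $S=S(\tau)$,
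\begin{itemize}
\item[(i)] $[\mu_S-F]\le2\eta-2\tau^\gamma$;
\item[(ii)] $x_S\in A$ and $\Delta_S(b)\le5K\tau$;
\item[(iii)] at most $D\tau^{-2}$ of the evaluations $z_1,\dots,z_S$ lie in $Q_\tau$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:freeze}
Let $S=S(\tau)$ with $\tau$ small, and suppose that $\max\Delta_S$ is at most a fixed constant. Then
\begin{gather}
[g]\le C\tau^{2\gamma}\|g\|_S\quad\text{for all }g\in H^s,\label{eq:stiff}\\
\Prob_S\Big(\sup_{t\ge S}[\mu_t-\mu_S]>\tau^\gamma\Big)\le\exp(-\tau^{-\gamma}).\label{eq:freeze}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:cert2}, $v_S\le C\tau$ everywhere. By \eqref{eq:dual}, $\operatorname{osc}g\le C\sqrt\tau\|g\|_S$, and \eqref{eq:interp} gives \eqref{eq:stiff}.

The first and second derivatives of $f-\mu_S$ therefore have posterior standard deviation at most $C\tau^{2\gamma}$. Their canonical metrics are bounded by the prior ones, which are H\"older. Dudley's bound gives
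\[
\E_S\big([f-\mu_S]\big)\le C\tau^{2\gamma}\sqrt{\log(1/\tau)}\le\tau^\gamma/2 .
\]
By Gaussian concentration, $\E_Se^{\lambda[f-\mu_S]}\le\exp(\lambda\tau^\gamma/2+C\lambda^2\tau^{4\gamma})$ for $\lambda>0$. Jensen's inequality gives $e^{\lambda[\mu_t-\mu_S]}\le\E_te^{\lambda[f-\mu_S]}$. Doob's inequality, optimized over $\lambda$, bounds the probability in \eqref{eq:freeze} by $\exp(-c\tau^{-2\gamma})$.
\end{proof}

The next lemma shows that a trap leaves the second peak uncertain, determines the gradient at the first peak very accurately, and occurs exponentially late.

\begin{lemma}\label{lem:trap}
For small $\tau$, the following hold on $\mathcal T(\tau,D)$, with $S=S(\tau)$:
\begin{itemize}
\item[(a)] $c\tau^2/D\le v_S(b)\le C\tau^2$;
\item[(b)] $|\nabla g(x_S)|\le e^{-1/\tau}\|g\|_S$ for all $g\in H^s$;
\item[(c)] $S\ge\exp(1/(3\tau^2))$.
\end{itemize}
\end{lemma}

\begin{proof}
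(a) The upper bound follows from \eqref{eq:cert2} and (ii). For the lower bound, fix a smooth $\psi$ supported in $[-1,1]^d$ with $\psi(0)=1$, and let $g=\psi(\cdot/\tau^{1/\nu})$. Scaling gives $\|g\|_k^2\le C\tau^{-2}$, so (iii) gives $\|g\|_S^2\le CD\tau^{-2}$. Since $g(b)-g(x_S)=1$, the bound follows from \eqref{eq:dual}.

(b) Let $e$ be a unit vector, and let $w(z)=\mathrm{Cov}_S(\partial_ef(x_S),f(z))$. Take the short step $x=x_S+\delta e$, where $\delta=\exp(-1/(2\tau^2))$. Since $\nabla\mu_S(x_S)=0$ and $[\mu_S]\le C$, we have $\Delta_S(x)\le C\delta^2$. Also $\kappa_S\le\delta^2$. Then \eqref{eq:cert1} with $u=1$ gives $\|q_x\|_\infty\le C\delta^2$.

As $\|k_S(\cdot,z)\|_k\le1$, Taylor's theorem gives $\|q_x-\delta w\|_\infty\le C\delta^2$. Hence
\begin{equation}\label{eq:w}
\|w\|_\infty\le C\delta .
\end{equation}
Moreover $\|w\|_k^2\le\|w\|_S^2=\Var_S(\partial_ef(x_S))\le C$. By \eqref{eq:interp},
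\[
\Var_S(\partial_ef(x_S))=\partial_ew(x_S)\le C\delta^{4\gamma}\le\exp(-2/\tau).
\]
Now apply \eqref{eq:dual}.

(c) The Mat\'ern kernel has a nonzero radial derivative away from the origin. So $g=k(\cdot,b)$ has $|\nabla g|\ge c$ on $A$. Take $e$ in the direction of $\nabla g(x_S)$. The reproducing property and \eqref{eq:w} give
\[
c\le\partial_eg(x_S)=\langle g,w\rangle_S=w(b)+\sigma^{-2}\sum_{i\le S}g(z_i)w(z_i)\le C(1+S)\delta .
\]
This implies (c) for small $\tau$.
\end{proof}

\begin{lemma}[A first trap]\label{lem:base}
For every small $\tau$, the event $\mathcal T(\tau,\tau^{-\gamma/2})$ has positive probability.
\end{lemma}

\begin{proof}
Finite combinations of the functions $k(\cdot,w)$, $w\in\X$, approximate any smooth function in $C^2(\X)$. Fix two such combinations $F_\pm$ with $[F_\pm-F]\le\eta$ and $\pm(\max_AF_\pm-F_\pm(b))>0$. For small $\tau$, some convex combination $F_\tau=\sum_j\lambda_jk(\cdot,w_j)$ of them satisfies
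\[
\max_AF_\tau-F_\tau(b)=2\tau .
\]
It is two-peaked, and $1+\sum_j|\lambda_j|\le\Lambda$ for a constant $\Lambda$ that does not depend on $\tau$.

Recall that $\kappa_t\le C\sigma_t(z_{t+1})$. Covering $\X$ with small cubes and applying Lemma \ref{lem:count} shows that $S=S(\tau)$ is at most a deterministic number $T$. Each observation has a conditional density that is positive everywhere. So with positive probability,
\[
|y_t-F_\tau(z_t)|\le\sigma^2/T\qquad\text{for all }t\le T .
\]
We show that this event implies the trap event.

For $t\le T$, we have $\mu_t=\sigma^{-2}\sum_{i\le t}y_ik_t(\cdot,z_i)$ and $F_\tau(x)=\langle F_\tau,k_t(x,\cdot)\rangle_t$. Thus
\[
F_\tau-\mu_t=\sum_j\lambda_jk_t(\cdot,w_j)+\sigma^{-2}\sum_{i\le t}(F_\tau(z_i)-y_i)k_t(\cdot,z_i).
\]
The absolute values of the coefficients sum to at most $\Lambda$. Hence $\|F_\tau-\mu_t\|_t\le\Lambda$. Using \eqref{eq:cert1} with $u=2\bar\sigma\Lambda$, we also get, for all $x$,
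\begin{equation}\label{eq:track}
|F_\tau(x_t)-F_\tau(x)-\Delta_t(x)|\le\Lambda\|q_x\|_\infty\le\tfrac12\Delta_t(x)+C_2\kappa_t ,
\end{equation}
where $C_2$ is a constant.

Suppose that $C_2\kappa_t\le\tau/4$. Taking $x$ to be the maximizer of $F_\tau$ in \eqref{eq:track} gives $F_\tau(x_t)\ge\max F_\tau-\tau/4$. Outside $A$ we have $F_\tau\le\max F_\tau-2\tau$. Using \eqref{eq:track} again, we conclude that
\begin{equation}\label{eq:track2}
x_t\in A,\qquad \Delta_t(x)\ge\tau\ \text{ for }x\notin A,\qquad \Delta_t(b)\le5\tau,\qquad\max\Delta_t\le C .
\end{equation}
This applies at $t=S$ and gives (ii). By \eqref{eq:stiff}, $[\mu_S-F]\le\eta+C\tau^{2\gamma}$, which gives (i).

For (iii), suppose that $t<S$, $z_{t+1}\in Q_\tau$ and $\sigma_t(z_{t+1})\le2\tau/\log(1/\tau)$. Then $C_2\kappa_t\le\tau/4$, so \eqref{eq:track2} holds. By Lemma \ref{lem:challenger}, the challenger has $\Delta_t(x)\le C\sigma_t^2(z_{t+1})/\tau<\tau$. So both $x$ and $x_t$ are in $A$, which contradicts $(\star)$.

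Every evaluation in $Q_\tau$ up to time $S$ therefore has
\[
\sigma_t(z_{t+1})>2\tau/\log(1/\tau)\ge\tilde\tau\log(1/\tilde\tau),\qquad \tilde\tau=\tau/\log^2(1/\tau).
\]
Cover $Q_\tau$ with cubes of side $\tilde\tau^{1/\nu}$. Lemma \ref{lem:count} bounds the number of these evaluations by $\tau^{-2}\log^C(1/\tau)\le\tau^{-2-\gamma/2}$.
\end{proof}

\begin{lemma}[Passing to a smaller scale]\label{lem:induct}
There is a constant $D_0\ge1$ with the following property. Let $\tau$ be small, let $1\le D\le\tau^{-\gamma/2}$, and let $\exp(-\tau^{-\gamma/2})\le\omega\le\tau^2$. Then, on $\mathcal T(\tau,D)$,
\[
\Prob_{S(\tau)}\big(\mathcal T(\omega,D_0)\big)\ge e^{-CD}\,\omega/\tau .
\]
\end{lemma}

\begin{proof}
Condition on the data at time $S=S(\tau)$. Let $a=x_S$ and $Y=f(a)-f(b)$. For $t\ge S$, put $m_t=\E_tY$ and $V_t=\Var_tY$. Write $I_j=[j\omega,(j+1)\omega]$. Consider three events.
\begin{itemize}
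\item[$E_1$:] $Y\in I_K$.
\item[$E_2$:] For all $t\ge S$, if $V_t\le4C_1\omega(\omega+|m_t|)$ then $m_t\in[\omega,4K\omega]$.
\item[$E_3$:] For all $t\ge S$, $[\mu_t-\mu_S]\le\tau^\gamma$ and $|\nabla\mu_t(a)|\le\omega^3$.
\end{itemize}

\emph{Step 1: the probability of these events.}
We have $0\le m_S\le5K\tau$, and $c\tau^2/D\le V_S\le C\tau^2$ by Lemma \ref{lem:trap}(a). Hence
\begin{equation}\label{eq:E1}
\Prob_S(E_1)\ge e^{-CD}\omega/\tau\ge\exp(-C\tau^{-\gamma/2}).
\end{equation}
On $[0,(2K+1)\omega]$, the log-density of $Y$ varies by at most $CD\omega/\tau$, which is small. So $I_1$ and $I_{2K}$ each have probability at most $2\Prob_S(E_1)$.

Let $T$ be the first time at which the implication in $E_2$ fails. On $\{T<\infty\}$, the posterior of $Y/\omega$ at time $T$ is $\mathcal N(m,V)$ with $V\le4C_1(1+|m|)$, and either $m<1$ or $m>4K$. For $y\in[0,1]$,
\begin{align*}
(y+K-m)^2-(y+1-m)^2&=(K-1)(2y+K+1-2m)\ge(K-1)(1+|m|)&&\text{if }m<1,\\
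(y+K-m)^2-(y+2K-m)^2&=K(2m-2y-3K)\ge K(1+|m|)&&\text{if }m>4K .
\end{align*}
Since $(K-1)/(8C_1)=3$, both cases give $\Prob_T(E_1)\le e^{-3}\Prob_T(Y\in I_1\cup I_{2K})$. Taking expectations,
\[
\Prob_S(E_1\setminus E_2)\le4e^{-3}\Prob_S(E_1)\le\tfrac13\Prob_S(E_1).
\]

The martingale $\nabla\mu_t(a)$ starts at zero. By Lemma \ref{lem:trap}(b), its second moment is at most $de^{-2/\tau}$. Doob's inequality, \eqref{eq:freeze} and \eqref{eq:E1} give
\[
\Prob_S(E_3^c)\le\exp(-\tau^{-\gamma})+de^{-2/\tau}\omega^{-6}\le\tfrac13\Prob_S(E_1).
\]
Thus $\Prob_S(E_1\cap E_2\cap E_3)\ge\frac13\Prob_S(E_1)$. It remains to show that this intersection implies $\mathcal T(\omega,D_0)$.

\emph{Step 2: conditions (i) and (ii).}
For all $t\ge S$, we have $[\mu_t-F]\le2\eta-\tau^\gamma\le2\eta-2\omega^\gamma$, which gives (i). In particular $\mu_t$ is two-peaked, so $x_t=b$ or $|x_t-a|\le\omega^3$. Replacing a point within $2\omega^3$ of $a$ by $a$ changes posterior means, variances and covariances by at most $C\omega^3$.

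At time $t=S(\omega)$, apply \eqref{eq:cert2} with $x=a$ if $x_t=b$, and with $x=b$ otherwise. In both cases $V_t\le4C_1\omega(\omega+|m_t|)$. By $E_2$, $m_t\in[\omega,4K\omega]$. So $x_t\ne b$ and $\Delta_t(b)\le5K\omega$, which gives (ii).

\emph{Step 3: condition (iii).}
At most $D\tau^{-2}\le\omega^{-2}$ evaluations fall in $Q_\omega$ by time $S$. By Lemma \ref{lem:count}, at most $\omega^{-2}$ evaluations in $Q_\omega$ have $\sigma_t(z_{t+1})>\omega\log(1/\omega)$. Consider any remaining one, so that
\[
S\le t<S(\omega),\qquad z=z_{t+1}\in Q_\omega,\qquad\sigma_t(z)\le\omega\log(1/\omega).
\]
Take $u$ and the challenger $x$ from Lemma \ref{lem:challenger}, applied with $\omega$. Then
\[
\|uh_{t,z}\|_S\le\|uh_{t,z}\|_t\le C\sigma_t(z)/\omega\le C\tau^{-\gamma/2}.
\]
By \eqref{eq:stiff}, $[uh_{t,z}]\le\eta$. By Lemma \ref{lem:trap}(b), $|\nabla(uh_{t,z})(a)|\le\omega^3$. So $\mu_t+uh_{t,z}$ is two-peaked, and either $x=b$ or $|x-a|\le2\omega^3$.

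The points $x$ and $x_t$ are not both equal to $b$, because $q_x\ne0$. They are not both in $A$, by $(\star)$. Hence one of them is $b$ and the other is within $2\omega^3$ of $a$. Lemma \ref{lem:challenger} now gives
\[
|\mathrm{Cov}_t(Y,f(z))|\ge c\,(V_t+\omega|m_t|)-C\omega^3 .
\]
By $E_2$, either $V_t\ge\omega^2$ or $m_t\ge\omega$. So the right side is at least $c(V_t+\omega^2)$, and
\[
V_{t+1}=V_t-\frac{\mathrm{Cov}_t(Y,f(z))^2}{\varsigma_t^2(z)}\le V_t-c(V_t+\omega^2)^2 .
\]
Each such evaluation thus increases $1/(V_t+\omega^2)$ by at least $c$. This quantity is nondecreasing in $t$ and is at most $\omega^{-2}$. So there are at most $C\omega^{-2}$ such evaluations, which proves (iii) with $D_0=C+2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:matern}}\label{app:final}

\paragraph{Lower bound.}
Let $\phi(\tau)=\exp(-\tau^{-\gamma/2})$. Fix a small $\tau_0$ such that $D_0\le\tau_0^{-\gamma/2}$ and $\phi(\tau)\le\tau^4$ for all $\tau\le\tau_0$. Consider sequences with $\phi(\tau_j)\le\tau_{j+1}\le\tau_j^2$. By continuity and monotonicity, the possible values of $\tau_J$ form the interval $[\phi^{\circ J}(\tau_0),\tau_0^{2^J}]$. For $J\ge1$, consecutive intervals overlap, and the reciprocals of their left endpoints grow like a tower of exponentials. So for large $n$ there is such a sequence with
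\[
\tau_J=(4\log n)^{-1/2},\qquad J\le C\log^*n .
\]

Apply Lemma \ref{lem:base} at $\tau_0$, and then apply Lemma \ref{lem:induct} $J$ times. The first application has $D=\tau_0^{-\gamma/2}$ and the others have $D=D_0$. The ratios $\tau_{j+1}/\tau_j$ telescope, so
\[
\Prob(\mathcal T)\ge c^J\tau_J,\qquad\mathcal T=\mathcal T(\tau_J,D_0).
\]
Let $S=S(\tau_J)$. On $\mathcal T$, Lemma \ref{lem:trap}(c) gives $S\ge n^{4/3}>n$. By (ii) and Lemma \ref{lem:trap}(a), the posterior of $f(b)-f(x_S)$ has mean at least $-5K\tau_J$ and standard deviation at least $c\tau_J$. Hence
\[
R_S\ge\E_S(f(b)-f(x_S))_+\ge c\tau_J\qquad\text{on }\mathcal T.
\]
Optional stopping for the nonnegative supermartingale $R_t$ gives
\[
r_n\ge\E R_{S\vee n}\ge c\tau_J\Prob(\mathcal T)\ge\frac{C^{-\log^*n}}{\log n}.
\]

\paragraph{Upper bound.}
Take $\tau=\sqrt{2/\log n}$, $S=S(\tau)$ and $W$ as in Appendix \ref{app:general}. In each subcube of \eqref{eq:cells}, choose a minimizer of $v_S$. A Gaussian union bound and Markov's inequality show that, with conditional probability at least $1-2\tau^4$,
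\[
W(x)\le B\big(\sqrt{v_S(x)}+\tau^3\big)\quad\text{for all }x,\qquad B=C\sqrt{\log(1/\tau)}\ge1 .
\]
Work on this event. Let $x^*$ maximize $f$, and put $\varrho=f(x^*)-f(x_S)$, $\delta=|x^*-x_S|$ and $v=v_S(x^*)$. Then
\[
\varrho+\Delta_S(x^*)\le B(\sqrt v+\tau^3).
\]

If $\sqrt v\le\tau^3$, then $\varrho\le\tau^2$. Otherwise \eqref{eq:cert2} gives $\|q_{x^*}\|_\infty\le C\tau B\sqrt v$. Also $\|q_{x^*}\|_k\le\|q_{x^*}\|_S=\sqrt v$. By \eqref{eq:basic} and \eqref{eq:interp},
\[
v\le\delta\|\nabla q_{x^*}\|_\infty\le C\delta(\tau B)^{1-1/\nu'}\sqrt v .
\]
In this case $\varrho\le2B\sqrt v\le\lambda\delta$, where $\lambda=CB^2\tau^{1-1/\nu'}$.

Let $\pi_i$ be the $i$-th coordinate function, put $\theta=2\sqrt d\,\lambda$, and define
\[
U_i=\max(f+\theta\pi_i)+\max(f-\theta\pi_i)-2\max f\ge0 .
\]
Some coordinate satisfies $|\pi_i(x^*)-\pi_i(x_S)|\ge\delta/\sqrt d$. Evaluating one maximum at $x^*$ and the other at $x_S$ gives $U_i\ge2\lambda\delta-\varrho\ge\varrho$ for that coordinate. In both cases, therefore, $\varrho\le\tau^2+\sum_iU_i$.

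On $\X$, each $\pi_i$ is the restriction of a function in $H^s$. By the Cameron--Martin formula, $\vartheta\mapsto\E\max(f+\vartheta\pi_i)$ is smooth. Its second difference thus satisfies $\E U_i\le C\theta^2$.

By Cauchy--Schwarz, the exceptional event contributes at most $C\tau^2$ to $\E\varrho$. Hence
\[
\E R_S=\E\varrho\le C\tau^2+C\lambda^2\le C(\log\log n)^2(\log n)^{-1+1/\nu'}.
\]
Combining this with \eqref{eq:stop} and taking $\nu'$ close to $\nu$ completes the proof. \qed

\end{document}
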